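# Approximating the Global Optimum of Practical Matrix Completion by Recursive Majorization

Claude

*Autonomous unpublished manuscript*

**Abstract** Features tracked through a video form a low-rank matrix whose observed entries lie in a band, carry noise, and include gross mismatches. Wang, Lee, Cheong and Toh modelled such data by a least-squares problem with explicit rank and $\ell_0$ constraints, and gave a method whose limit points are stationary. They left open how well the model can be solved globally.

We show that its global optimum can be approximated in quasi-polynomial time, and that quasi-polynomial time is needed. For any fixed rank, any pattern of contiguous tracks and arbitrary data, a deterministic algorithm comes within a factor $1+\eta$ of the optimum, up to an inverse-polynomial additive error. It respects the rank exactly and exceeds the corruption budget by a factor $1+\eta$. The method extends to all patterns of small induced-matching width and to the usual robust losses. Under the Exponential Time Hypothesis, even a constant-factor approximation at rank four on contiguous tracks cannot run in time $N^{o(\log N/\log\log N)}$, where $N$ is the number of rows and columns.

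## 1 Introduction

Many estimation problems reduce to fitting a low-rank matrix to some of its entries. In structure from motion (SfM), the rows correspond to frames, the columns to features, and the rank is four. A feature is detected, followed for a while, and lost. Each column is therefore observed on an interval of rows, and we say that the pattern has *contiguous tracks*. Longitudinal studies in which subjects enrol and drop out produce the same pattern.

Such data are far from randomly sampled, and they contain both dense noise and outliers. Wang et al. (2015) called this combination *practical matrix completion* and proposed the model

$$
\boxed{\;
\begin{aligned}
\min_{W,E}\quad & f(W,E):=\tfrac12\|\mathcal P_\Omega(W+E-\widehat W)\|^2+\tfrac{\epsilon}{2}\|\mathcal P_{\overline\Omega}(W)\|^2\\
\text{s.t.}\quad & \operatorname{rank}(W)\le r,\quad \|E\|_0\le N_0,\quad \|E\|\le K_E .
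\end{aligned}\;}
\tag{1}
$$

Here $\Omega\subseteq[m]\times[n]$ is the set of observed entries, $\overline\Omega$ is its complement, and $\|\cdot\|$ is the Frobenius norm. The data $\widehat W$ and the corruptions $E$ are supported on $\Omega$. The weight $\epsilon\in(0,1)$ is tiny and serves to keep the missing entries finite. We write $f^*$ for the optimal value and $N=m+n$.

The limit points of their algorithm, PARSuMi, are stationary for (1). Their experiments show why more is wanted: on the Dinosaur sequence, a local minimizer whose residual is within 4% of the best one fills in the missing tracks wrongly. This raises the question of whether (1) can be solved to any prescribed relative accuracy on SfM patterns, without assumptions on the data.

We answer this question. Suppose that $r$ and $\eta$ are fixed and that $\|\widehat W\|$, $K_E$, $1/\epsilon$ and $1/\delta$ are polynomial in $N$.

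* On contiguous tracks, one can find in time $\exp(O(\log^7N))$ a pair with $\operatorname{rank}(W)\le r$ and $f(W,E)\le(1+\eta)f^*+\delta$. The two bounds on $E$ are relaxed by a factor $1+\eta$ (Theorem 2).
* Under the Exponential Time Hypothesis (ETH), time $\exp(o(\log^2N/\log\log N))$ is impossible, even for $r=4$ and with $1+\eta$ replaced by any constant (Theorem 3).

The algorithm rests on one structural fact. Cut the video at any time. However many tracks cross the cut, their cost has a nearly tight separable upper bound that is determined, up to a constant, by polylogarithmically many rows of the solution. We enumerate these bounds and recurse on the two halves. Because the bounds are one-sided, each entry pays the factor $1+\eta$ only once.

Section 2 reviews earlier work. Section 3 defines the width of a pattern and bounds it for tracking data. Section 4 develops the algorithm and its guarantee, and Section 5 gives the lower bound. Two proofs are deferred to the Appendix.

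## 2 A survey of results

### 2.1 Recovery guarantees

Nuclear norm minimization recovers incoherent matrices from random samples, also under corruptions (Candès and Recht 2009; Candès et al. 2011). Without corruptions it does so at the optimal order of sample size (Yan et al. 2026). Results for deterministic patterns impose conditions on the matrix and the pattern (Lee et al. 2023; Wang 2024), or prove uniqueness for generic matrices without giving an algorithm (Garamvölgyi et al. 2025). These results do not bound the ratio to the optimum of (1) on arbitrary data. In SfM one relies on local methods with restarts (Buchanan and Fitzgibbon 2005).

### 2.2 Worst-case approximation

On general patterns, low-rank completion is NP-hard even approximately and at constant rank (Peeters 1996; Gillis and Glineur 2011; Hardt et al. 2014). Minimizing the number of corruptions exactly is NP-hard for a fully observed matrix at rank one (Gillis and Vavasis 2018), which motivates our slack in $N_0$.

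Table 1 lists the closest positive results. Razenshteyn et al. (2016) obtain relative error in time exponential in the rank of the mask, which for a band can be linear in $N$. Musco et al. (2021) treat masks of small communication complexity, in general with additive error and inflated rank. Ban et al. (2019) and Cohen-Addad et al. (2024) give approximation schemes for the $\ell_p$ and $\ell_0$ losses on fully observed matrices. We know of no earlier approximation scheme for contiguous tracks, even when $N_0=0$.

| | PARSuMi | Razenshteyn et al. | Musco et al. | Ban et al.; Cohen-Addad et al. | This paper |
|---|---|---|---|---|---|
| Patterns | Any | Low-rank masks | Low communication | Full | Small width |
| Corruptions at unknown positions | Yes | No | No | Yes | Yes |
| Rank at most $r$ | Yes | Yes | No | Yes | Yes |
| Factor $1+\eta$ on arbitrary data | No | Yes | No | Yes | Yes |

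**Table 1** Guarantees that make no assumption on the data.

### 2.3 Origins of the techniques

Guessing a small sample or sketch of an optimal solution is common to the approximation schemes above. Sensitivity sampling is due to Langberg and Schulman (2010). Estimating differences of costs, with large residuals treated separately, comes from active regression (Chen and Dereziński 2021; Parulekar et al. 2021; Musco et al. 2022). The last of these papers also bounds sensitivities of robust losses by passing to subsets of rows. Our determinant argument follows online row sampling (Cohen et al. 2016).

Our width is a balanced variant of the mim-width of Vatshelle (2012), which is known to be one for contiguous tracks (Belmonte and Vatshelle 2013). The new ingredients are the link between induced matchings and total sensitivity, the recursion that exploits it, and the reduction in Section 5.

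## 3 The width of a sampling pattern

We call rows and columns *lines*. An *induced matching* of size $k$ is a set of entries $(i_1,j_1),\dots,(i_k,j_k)\in\Omega$ with $(i_a,j_b)\notin\Omega$ for $a\ne b$. In other words, it is an identity submatrix of the mask.

A *bisection tree* splits the set of all lines recursively down to singletons, each child holding at most two thirds of its parent. A pattern has *width at most $w$* in the tree, where $w\ge1$, if every induced matching with its rows in one node and its columns in the sibling node has size at most $w$.

The *time-order tree* is built as follows. List the rows in order, insert each column just before its first observed row, and halve the list recursively. Empty columns go at the end.

**Proposition 1** *In the time-order tree:*

(a) *If the tracks are contiguous, both $\Omega$ and $\overline\Omega$ have width at most $1$.*

(b) *If the tracks are cyclic intervals, as in a closed camera loop, $\Omega$ has width at most $2$.*

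(c) *If each column misses at most $\ell$ rows between its first and last observations, $\Omega$ has width at most $\ell+1$.*

(d) *If $\Omega$ arises from contiguous tracks by keeping each entry independently with probability $p$, its width is at most $\lceil 6p^{-1}\ln N\rceil$ with probability at least $1-1/N$.*

*Proof* Let $A$ precede its sibling $B$. No observed entry has its row in $A$ and its column in $B$, so that block contributes induced matchings of size at most one to either $\Omega$ or $\overline\Omega$. Consider the columns of $A$ and the rows of $B$. Each such column starts no later than the first such row.

In (a), every column sees an initial segment of these rows. The segments are nested, as are their complements, which excludes an induced matching of size two. In (b), a column that sees the middle one of three rows also sees one of the other two.

For (c) and (d), take an induced matching with $i_1<\dots<i_k$. Column $j_a$ misses the rows $i_1,\dots,i_{a-1}$, which lie between its first and last observations. This proves (c). In (d), such a configuration occurs with probability at most $N^{2k}e^{-pk(k-1)/2}$, which is at most $N^{-k}$ once $k-1\ge6p^{-1}\ln N$. ∎

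## 4 Recursive majorization for (1)

For $\lambda\in(0,\infty]$ define the truncated loss

$$
F_\lambda(W)=\sum_{(i,j)\in\Omega}\min\{(W_{ij}-\widehat W_{ij})^2,\lambda\}.
$$

We shall control $F_\lambda$ for all $\lambda$ at once, which is what the cardinality constraint requires.

Throughout this section, $\Omega$ and a second pattern $\Omega'$ have width at most $w$ in a given bisection tree. The pattern $\Omega'$ carries the regularizer. We assume $r\le N$, fix $K\ge\max_{ij}|\widehat W_{ij}|$, $0<\eta\le1$ and $0<\delta\le K^2$, and put

$$
L=\log_2(4NK^2/\delta).
$$

Running times count arithmetic operations and comparisons.

### 4.1 Discretization

Rescale so that $K=1$, and set

$$
\theta=\eta/3,\qquad \zeta=\delta/(6N^2),\qquad M=\lceil16r^2N^2/\delta\rceil .
$$

We track $T=O(L/\eta)$ *objectives*. One is $\|\mathcal P_{\Omega'}(W)\|^2$. The others are $F_\lambda$ for $\lambda=\delta N^{-2}(1+\theta)^a$, $a=0,1,\dots$, up to the first value that reaches $4r^2$.

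Each objective is a sum of terms $\rho(W_{ij}-a_{ij})$ over a pattern of width at most $w$, where $|a_{ij}|\le1$ and $\rho(x)=\min\{x^2,\lambda\}$. The function $\sqrt\rho$ is even and subadditive, and

$$
\rho(x)\le x^2,\qquad \frac{\rho(x')}{\rho(x)}\ge\min\Big\{1,\frac{x'^2}{x^2}\Big\}\quad(x\neq0).
\tag{2}
$$

Every matrix $X$ of rank at most $r$ has a factorization

$$
X_{ij}=u_i^Tv_j,\qquad u_i\in[-1,1]^r,
\tag{3}
$$

in which each coordinate of $v_j$ is zero or an entry of column $j$ of $X$. To see this, choose a basis of maximal volume among the rows and apply Cramer's rule.

Let $\Gamma$ consist of the points of $[-1,1]^r$ whose coordinates are multiples of $1/M$, so that $\log|\Gamma|=O(rL)$. If the entries of $X$ are bounded by one, rounding the factors in (3) to $\Gamma$ changes each entry by at most $r/M$. All residuals are at most $2r$, so each objective changes by at most $4r^2N^2/M\le\delta/4$.

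It therefore suffices to search over *labellings* of the lines by points of $\Gamma$. A function of a labelling is *separable* if it is a sum of functions of single labels.

### 4.2 Total sensitivity of a cut

In this subsection and the next we fix one objective, a set $I$ of rows and a set $J$ of columns. We assume that the pattern restricted to $I\times J$ has no induced matching larger than $w$. Let $I_j\subseteq I$ be the set of rows seen by column $j\in J$.

Every column poses its own regression problem, on its own set of rows. The next proposition gives a single sampling distribution that serves all of them. For $w>1$ we use the following theorem.

> **Semi-algebraic Ramsey theorem** (Alon et al. 2005). Fix a symmetric relation on $\mathbb R^d$ given by a Boolean combination of finitely many polynomial inequalities. There is $\gamma\in(0,1]$ such that the graph it defines on any $q$ points has a clique or an independent set of size at least $q^\gamma$.

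**Proposition 2** *There is a number $S\le(wL)^{O_r(1)}$, with $S=O(r^2L^3)$ when $w=1$, such that the following holds. For all vectors $u_i\in[-1,1]^r$, $i\in I$, there are $s_i\in\{1/N,2/N,\dots,1\}$ with $\sum_is_i\le S$ and*

$$
\rho(u_i^Tz)\le s_i\Big(\zeta+\sum_{i'\in I_j}\rho(u_{i'}^Tz)\Big)
\quad\text{for all } j\in J,\ i\in I_j,\ z\in[-2,2]^r .
\tag{4}
$$

*Proof* Let $\sigma_i\in[0,1]$ be the least value of $s_i$ for which (4) holds. Fix $h\in[1,N]$. We bound the size of $P=\{i:\sigma_i\ge1/h\}$.

For $i\in P$, choose a column $j(i)$ and a vector $z_i$ attaining $\sigma_i$, and put $y_i=z_i/(u_i^Tz_i)$. By (2),

$$
\frac{\zeta}{(u_i^Tz_i)^2}+\sum_{i'\in I_{j(i)}}\min\{1,(u_{i'}^Ty_i)^2\}\le h .
\tag{5}
$$

Thus $u_i^Ty_i=1$ and $\|y_i\|^2\le Y:=4rN/\zeta$. Let $t=O(rL)$ be the least integer with $(3/2)^t>(1+NY)^r$. Say that $i$ *hits* $i'\ne i$ if $(u_{i'}^Ty_i)^2>1/t$.

*Step 1: in every sequence $i_1,\dots,i_t$ of distinct elements of $P$, some term hits an earlier one.* Suppose not, and let $G_a=Y^{-1}\mathrm{Id}+\sum_{b\le a}u_{i_b}u_{i_b}^T$. Then $y_{i_a}^TG_{a-1}y_{i_a}\le2$. Since $u_{i_a}^Ty_{i_a}=1$, the Cauchy–Schwarz inequality gives $u_{i_a}^TG_{a-1}^{-1}u_{i_a}\ge1/2$. Hence $\det G_a\ge\frac32\det G_{a-1}$. As $t\le N$ for such a sequence,

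$$
(3/2)^t\le\det(YG_t)\le\big(\operatorname{tr}(YG_t)/r\big)^r\le(1+NY)^r,
$$

a contradiction.

*Step 2: thinning.* By (5), each $i\in P$ hits fewer than $ht$ rows of $I_{j(i)}$. Join $i$ to those of them that lie in $P$. The resulting graph has average degree below $2ht$. By Turán's theorem it has an independent set $P'$ with $|P'|\ge|P|/(3ht)$. Within $P'$,

$$
i\text{ hits }i'\quad\Longrightarrow\quad i'\notin I_{j(i)} .
\tag{6}
$$

*Step 3: $P'$ is small.* If $w=1$, the sets of columns seen by the rows are nested. Order $P'$ so that these sets decrease. Then $I_{j(i)}$ contains every row preceding $i$, so by (6) no term hits an earlier one. Step 1 gives $|P'|\le q:=t$.

For general $w$, represent $i\in P'$ by the point $(i,u_i,\sqrt t\,y_i)\in\mathbb R^{2r+1}$. Join two elements when the larger index hits the smaller. This relation is semi-algebraic and depends only on $r$. By Step 1 its independent sets have fewer than $t$ elements. So either $|P'|^\gamma<t$, or there is a clique of size at least $|P'|^\gamma$.

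Repeat the argument inside that clique with the order reversed. Either $|P'|^{\gamma^2}<t$, or there are at least $|P'|^{\gamma^2}$ elements each of which hits all the others. In the latter case, (6) shows that their entries $(i,j(i))$ form an induced matching. In all cases $|P'|\le q:=\max\{t,w\}^{1/\gamma^2}$.

*Step 4: summation.* We have shown $|P|\le3htq$. Therefore

$$
\sum_i\sigma_i=\int_0^1\#\{i:\sigma_i\ge x\}\,dx\le1+3tq\ln N .
$$

Round each $\sigma_i$ up to a positive multiple of $1/N$, and take $S=2+3tq\ln N$. ∎

### 4.3 Separable majorization of a cut

For $u\in\Gamma^I$ and $v\in\Gamma^J$, the cost of the cut is

$$
C(u,v)=\sum_{j\in J}\sum_{i\in I_j}\rho(u_i^Tv_j-a_{ij}).
$$

Put $\alpha=\theta/15$ and $k=\lceil22S\alpha^{-4}\ln(8N|\Gamma|)\rceil$. Let $\mathcal G$ consist of the zero function and all functions

$$
g(v)=\frac1{(1-2\alpha)k}\sum_{b=1}^k\tau_b\sum_{j:\,i_b\in I_j}\rho(\tilde u_b^Tv_j-a_{i_bj}),
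$$

where $i_b\in I$, $\tilde u_b\in\Gamma$, and $\tau_b$ is a ratio of two integers in $[1,N^2]$. These functions are separable, nonnegative and bounded by $N^{O(1)}$. There are $\exp(O(krL))$ of them, and they can be listed without knowing $u$.

**Proposition 3** *For all $u\in\Gamma^I$ and $v^*\in\Gamma^J$ there is $g\in\mathcal G$ such that*

$$
C(u,v)\le g(v)-g(v^*)+(1+\theta)\,C(u,v^*)+N\zeta\qquad\text{for all }v\in\Gamma^J .
\tag{7}
$$

*Proof* We may assume $I\neq\emptyset$. Take $s_i$ from Proposition 2 and let $\bar s=\sum_is_i$. Draw $k$ rows independently with probabilities $s_i/\bar s$. Let $\omega_i$ be $\bar s/(ks_i)$ times the number of draws of $i$, so that $\mathbb E\,\omega_i=1$. Let $C_\omega(v)$ be $C(u,v)$ with the terms of row $i$ multiplied by $\omega_i$. Then $g=C_\omega/(1-2\alpha)$ belongs to $\mathcal G$.

Fix $j$ and $v_j\in\Gamma$. For $i\in I_j$ write

$$
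e_i=\rho(u_i^Tv_j^*-a_{ij}),\qquad d_i=\rho(u_i^Tv_j-a_{ij})-e_i,\qquad \Delta_i=\rho\big(u_i^T(v_j-v_j^*)\big).
$$

Subadditivity of $\sqrt\rho$ gives

$$
|d_i|\le\Delta_i+2\sqrt{\Delta_ie_i},\qquad \Delta_i\le4e_i+2d_i .
\tag{8}
$$

Call $i$ *active* if $\Delta_i\ge\alpha^2e_i$. By (8), $|d_i|\le3\Delta_i/\alpha$ for active rows, and $|d_i|\le3\alpha e_i$ for the others.

Let $H=\zeta+\sum_{i\in I_j}\Delta_i$. For a single draw $i$, let $X=\bar sd_i/s_i$ if $i$ is an active row of $I_j$, and $X=0$ otherwise. By (4), $|X|\le3SH/\alpha$. Also $\mathbb E|X|\le3H/\alpha$, so $\mathbb EX^2\le9SH^2/\alpha^2$. Bernstein's inequality shows that

$$
\Big|\sum_{i\text{ active}}(1-\omega_i)d_i\Big|\le\alpha H
\tag{9}
$$

fails with probability at most $2\exp(-k\alpha^4/(22S))$.

By a union bound, (9) holds for all pairs $(j,v_j)$ with probability at least $3/4$. By Markov's inequality, $C_\omega(v^*)\le2C(u,v^*)$ with probability at least $1/2$. Fix a sample with both properties.

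For any $v$, let $D=C(u,v)-C(u,v^*)$ and $D_\omega=C_\omega(v)-C_\omega(v^*)$. Sum over $j$, using (9) and (8) for the active rows and $|d_i|\le3\alpha e_i$ for the rest:

$$
D-D_\omega\le\alpha\big(N\zeta+4C(u,v^*)+2D\big)+3\alpha\big(C(u,v^*)+C_\omega(v^*)\big).
$$

Hence $(1-2\alpha)D\le D_\omega+13\alpha\,C(u,v^*)+\alpha N\zeta$. Dividing by $1-2\alpha\ge13/15$ gives (7). ∎

### 4.4 Algorithm

From now on costs are vectors in $\mathbb R^T$, with one coordinate per objective, and inequalities are coordinatewise. For a node $Z$ of the tree, let $\Phi_Z$ be the cost of the entries whose row and column both lie in $Z$. If $Z$ has children $A$ and $B$, labelled by $x$ and $y$, then

$$
\Phi_Z(x,y)=\Phi_A(x)+\Phi_B(y)+C_Z(x,y),
$$

where $C_Z$ is the cost of the entries between $A$ and $B$. For fixed $y$, the function $C_Z(\cdot,y)$ is separable.

Apply Proposition 3 to the rows of $A$ and the columns of $B$. Apply its transpose to the columns of $A$ and the rows of $B$. Adding the two bounds for each objective gives a family $\mathcal G_Z$ of $\exp(O(TkrL))$ separable functions of $y$. For all $(x^*,y^*)$, some $g\in\mathcal G_Z$ satisfies

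$$
C_Z(x^*,y)\le g(y)-g(y^*)+(1+\theta)C_Z(x^*,y^*)+2N\zeta\qquad\text{for all }y .
\tag{10}
$$

> **Algorithm 1** $\mathrm{Solve}(Z,h)$
>
> **Input:** a node $Z$ and a separable cost $h:\Gamma^Z\to\mathbb R^T$.
>
> 1. If $|Z|=1$, return all labels in $\Gamma$.
> 2. Let $A,B$ be the children of $Z$, and write $h=h_A+h_B$.
> 3. For each $g\in\mathcal G_Z$, each $y\in\mathrm{Solve}(B,h_B+g)$ and each $x\in\mathrm{Solve}(A,h_A+C_Z(\cdot,y))$, record $(x,y)$.
> 4. Tile $\mathbb R^T$ by cubes of side $\zeta$. Among the recorded labellings whose costs $h+\Phi_Z$ lie in the same cube, keep one.
>
> **Output:** the labellings kept.

**Proposition 4** *For every $z^*\in\Gamma^Z$, the output of $\mathrm{Solve}(Z,h)$ contains a labelling $z$ with*

$$
h(z)+\Phi_Z(z)\le h(z^*)+(1+\theta)\Phi_Z(z^*)+3N\zeta(|Z|-1).
$$

*Proof* We use induction, the case $|Z|=1$ being clear. Write $z^*=(x^*,y^*)$ and take $g$ from (10). The call on $B$ returns some $y$ with

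$$
h_B(y)+g(y)+\Phi_B(y)\le h_B(y^*)+g(y^*)+(1+\theta)\Phi_B(y^*)+3N\zeta(|B|-1).
$$

For this $y$, the call on $A$ returns some $x$ with

$$
h_A(x)+C_Z(x,y)+\Phi_A(x)\le h_A(x^*)+C_Z(x^*,y)+(1+\theta)\Phi_A(x^*)+3N\zeta(|A|-1).
$$

Add these two inequalities and (10). The terms $g(y)$, $g(y^*)$ and $C_Z(x^*,y)$ cancel. Step 4 costs at most a further $\zeta$, and $2N\zeta+\zeta\le3N\zeta$. ∎

The inherited cost $h$ carries no factor $1+\theta$. This is why the relative errors do not compound along the recursion.

### 4.5 Approximation of the global optimum

**Theorem 1** *Let $\Omega$ and $\Omega'$ have width at most $w$ in a given bisection tree. A deterministic algorithm computes a list of matrices of rank at most $r$ with the following property. For every $W^*$ of rank at most $r$ with entries in $[-K,K]$, some $W$ in the list satisfies*

$$
\begin{aligned}
F_\lambda(W)&\le(1+\eta)F_\lambda(W^*)+\delta\qquad\text{for all }\lambda\in(0,\infty],\\
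\|\mathcal P_{\Omega'}(W)\|^2&\le(1+\eta)\|\mathcal P_{\Omega'}(W^*)\|^2+\delta .
\end{aligned}
\tag{11}
$$

*The running time is $\exp(\eta^{-5}(wL)^{O_r(1)})$. For $w=1$ it is $\exp(O(r^4L^7/\eta^5))$.*

*Proof* Rescale so that $K=1$ and call Algorithm 1 at the root with $h=0$. Apply Proposition 4 to the rounded factors of $W^*$. Some output $W$ satisfies, for every tracked objective $F$,

$$
F(W)\le(1+\theta)\big(F(W^*)+\delta/4\big)+3N^2\zeta\le(1+\theta)F(W^*)+\delta .
$$

It remains to treat the other thresholds. If $\lambda\le\delta/N^2$, then $F_\lambda(W)\le\delta$. All thresholds $\lambda\ge4r^2$ give the same losses. Any remaining $\lambda$ has a tracked value $\lambda'\in[\lambda,(1+\theta)\lambda]$, and $F_\lambda\le F_{\lambda'}\le(1+\theta)F_\lambda$. Since $(1+\theta)^2\le1+\eta$, (11) follows.

The recursion has depth $O(\log N)$, so all costs are bounded by $N^{O(1)}$. Every returned list thus has $\exp(O((T+r)L))$ members, and every call makes $\exp(O(TkrL))$ further calls. Since $T=O(L/\eta)$ and $k=O(SrL/\eta^4)$, the total time is $\exp(O(Sr^2L^4/\eta^5))$. Now insert the bounds on $S$ from Proposition 2. ∎

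We can now solve the model itself.

**Theorem 2** *Let $\Omega$ have contiguous tracks, let $\widehat W$ be arbitrary, and put $K=(2\|\widehat W\|+K_E)/\sqrt\epsilon$. In time $\exp(O(r^4L^7/\eta^5))$ one can compute $(W,E)$ with*

$$
\operatorname{rank}(W)\le r,\qquad\|E\|_0\le\lceil(1+\eta)N_0\rceil,\qquad\|E\|\le(1+\eta)K_E,
$$

$$
f(W,E)\le(1+\eta)f^*+\delta .
$$

*The same holds in time $\exp(\eta^{-5}(wL)^{O_r(1)})$ whenever $\Omega$ and $\overline\Omega$ have width at most $w$ in a given tree. If the regularizer in (1) is replaced by $\frac\epsilon2\|W\|^2$, no condition on $\overline\Omega$ is needed.*

*Proof* Let $(W^*,E^*)$ be optimal. Since $f^*\le f(0,0)=\frac12\|\widehat W\|^2$, the entries of $W^*$ lie in $[-K,K]$. Apply Theorem 1 with $\Omega'=\overline\Omega$, using Proposition 1(a) for contiguous tracks. For the last statement take $\Omega'=[m]\times[n]$, which has width one in every tree. Let $W$ satisfy (11).

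Put $b(W)=F_\infty(W)$. Let $a_\nu(W)$ be the sum of the squared residuals on $\Omega$ after the $\nu$ largest are removed. Then

$$
a_\nu(W)=\sup_{0<\lambda<\infty}\big(F_\lambda(W)-\nu\lambda\big).
$$

Indeed $F_\lambda\le a_\nu+\nu\lambda$, and equality is approached as $\lambda$ tends to the $(\nu+1)$-st largest squared residual, or to zero if there is none. With $\nu=\lceil(1+\eta)N_0\rceil$, (11) therefore gives

$$
a_\nu(W)\le(1+\eta)a_{N_0}(W^*)+\delta,\qquad b(W)\le(1+\eta)b(W^*)+\delta .
\tag{12}
$$

Under the constraints $\|E\|_0\le\nu$ and $\|E\|\le R$, the best $E$ keeps the $\nu$ largest residuals and scales them into the ball of radius $R$ (Wang et al. 2015, Proposition 4). The squared error that remains is $\phi_R(a_\nu(W),b(W))$, where

$$
\phi_R(a,b)=a+\big(\sqrt{b-a}-R\big)_+^2 .
$$

On $\{0\le a\le b\}$ this function is nondecreasing in both arguments, as differentiation shows. For $c\ge1$ it also satisfies $\phi_{cR}(ca+\delta,cb+\delta)\le c\,\phi_R(a,b)+\delta$.

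Take $c=1+\eta$ and $R=K_E$, and combine (12) with the second line of (11). The best admissible $E$ for $W$ satisfies $2f(W,E)\le2(1+\eta)f^*+2\delta$. The algorithm computes this $E$ for each member of the list and returns the best pair. ∎

The same list serves the other common robust models.

**Corollary 1** *Let $\psi:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\psi(0)=0$. The matrix $W$ in (11) satisfies*

$$
\sum_\Omega\psi\big((W_{ij}-\widehat W_{ij})^2\big)\le(1+\eta)\sum_\Omega\psi\big((W^*_{ij}-\widehat W_{ij})^2\big)+|\Omega|\,\psi(\delta/|\Omega|).
$$

*This covers the $\ell_p$ losses for $0<p\le2$ and the Huber, Cauchy and Tukey losses.*

*Proof* We have $\psi(x)=\int\min\{x,\lambda\}\,d\mu(\lambda)$ for a nonnegative measure $\mu$ on $(0,\infty]$. Since $F_\lambda\le|\Omega|\lambda$, the term $\delta$ in (11) may be replaced by $\min\{\delta,|\Omega|\lambda\}$. Now integrate against $\mu$. ∎

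## 5 Lower bounds and discussions

We now show that quasi-polynomial time is inherent at the rank of affine SfM. Symbols introduced in this section are local to it and to the Appendix.

### 5.1 From satisfiability to a grid of reciprocals

A 3-CNF formula can be written as linear equations in $0/1$ unknowns. Each variable gives $\xi+\bar\xi=1$. Each clause states that its three literals and two fresh unknowns sum to $3$. Let $s$ be the number of unknowns, so that there are at most $s$ equations. By the sparsification lemma, ETH excludes deciding these systems in time $2^{o(s)}$ (Impagliazzo et al. 2001).

Split the equations evenly into $k$ groups and combine each group in base 6. No carries occur, so we obtain an equivalent system

$$
\sum_{a=1}^sc_{ab}\,\xi_a=\gamma_b\quad(b=1,\dots,k),\qquad\xi\in\{0,1\}^s .
\tag{13}
$$

The coefficients are nonnegative integers, and $\sum_ac_{ab}$ and $\gamma_b$ are less than $Q:=6^{\lceil s/k\rceil}$.

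Consider the grid of *sites* $(a,b)$ with $1\le a\le2s$ and $-1\le b\le k$. Each site has four real unknowns $p^\leftarrow,p^\rightarrow,p^\downarrow,p^\uparrow$, called its *ports*. Each grid edge is a *wire*, which requires its two ports to be reciprocal:

$$
p^\rightarrow_{a,b}\,p^\leftarrow_{a+1,b}=1,\qquad p^\uparrow_{a,b}\,p^\downarrow_{a,b+1}=1 .
$$

Each site also imposes the following affine equations on its own ports, for $1\le a\le s$.

| | Site $(2a-1,b)$ | Site $(2a,b)$ |
|---|---|---|
| $b=-1$ | $p^\uparrow=p^\rightarrow$ | $p^\leftarrow=p^\uparrow$ |
| $b=0$ | $p^\uparrow=p^\downarrow$, $\;p^\downarrow+p^\rightarrow=3$ | $p^\downarrow+p^\leftarrow=3/2$ |
| $b\ge1$ | $p^\uparrow=p^\downarrow$, $\;p^\rightarrow=p^\leftarrow+c_{ab}\,\ell_b(p^\downarrow)$ | $p^\rightarrow=p^\leftarrow$ |

Here $\ell_b(z)=2-2z$ for odd $b$, and $\ell_b(z)=z-1$ for even $b$. For $b\ge1$ we add $p^\leftarrow=1$ at $(1,b)$ and $(1+\gamma_b)p^\leftarrow=1$ at $(2s,b)$. Every site then has between one and three equations, with coefficients at most $2Q$ in absolute value.

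**Proposition 5** *Let $\beta=c_0/(skQ^2)$ for a small absolute constant $c_0$. If (13) is solvable, the grid has a solution with all ports in $[1/Q,Q]$. If all site and wire equations can be met to within $\beta$, then (13) is solvable.*

The proof is in the Appendix.

### 5.2 From the grid to contiguous tracks

Order the sites by increasing $a$, with $b$ increasing for odd $a$ and decreasing for even $a$. Give horizontal wires colour 1 or 2 according to the parity of $a$. Give vertical wires colour 3 or 4 according to the parity of $b$.

A port has the colour of its wire, and boundary ports take the remaining colours. Each site $\sigma$ thus has one port $p_{\sigma c}$ of each colour $c$. Two wires of one colour have distinct endpoints and span nested or disjoint intervals of sites. At most $k+2$ of them are nested.

We build a partially observed *template* with $D=O(sk)$ lines. Each site contributes, in this order:

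* four *entry* rows, coloured $1,2,3,4$;
* four *middle* rows, coloured $1,2,3,4$;
* one *probe* row for each of its equations $\sum_c\alpha_cp_{\sigma c}=\alpha_0$;
* four *exit* rows, coloured $1,2,3,4$.

The coloured rows are called *axis rows*. There are three kinds of columns, each observed on an interval. Unspecified observed values are zero.

1. *Backbone columns.* For each site and colour $c$, one column belongs to the entry row, and another belongs to the middle and exit rows. The track is the longest interval that contains the column's own rows and no other row of colour $c$. The value is $1$ on its own rows. The second column has the value $\alpha_c$ on each probe of the site.
2. *Test columns.* Each site has one, running from its first entry row to its last probe. The value is $1$ on the entry rows and $\alpha_0$ on each probe.
3. *Link columns.* A wire of colour $c$ between sites $\sigma<\sigma'$ has two, both ending in rows of colour $c$. The outer one runs from the entry row of $\sigma$ to the exit row of $\sigma'$. The inner one runs from the exit row of $\sigma$ to the entry row of $\sigma'$. The value is $1$ at both ends.

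The link tracks of one colour are nested or disjoint and have distinct end rows. We assign *levels* as follows.

* A link column has level one more than the length of the longest nested chain of link tracks of its colour in which it is outermost. Its two end rows have the same level.
* Middle rows and backbone columns have level $0$.
* All other lines have level $1$.

All levels are at most $\Lambda=2k+5$. An observed entry is *binding* if the level of its row is at least that of its column.

All observed backbone entries are binding. A test column is binding except on the middle rows. A link column is binding at its ends, and otherwise only on axis rows of other colours, because interior rows of its own colour have lower level.

**Proposition 6** *There is an absolute constant $c_1$ such that the following hold.*

(a) *If (13) is solvable, some matrix of rank at most four, with entries bounded by $8Q^3$, matches all binding entries.*

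(b) *Let $B\ge1$ and $\beta_0=(\beta/(BDQ))^{c_1}$. Let $X$ have rank at most four, and suppose that its observed entries and all entries of its backbone columns are bounded by $B$. If $X$ matches the observed backbone entries to within $\beta_0$ and all binding entries to within $\beta/c_1$, then (13) is solvable.*

The proof is in the Appendix. It remains to make the non-binding entries negligible, either by repeating lines or by scaling them.

### 5.3 Running time

Fix an integer $\kappa\ge1$. A *$\kappa$-approximation* receives $\delta>0$ and an instance of (1) with $r=4$ and contiguous tracks. It returns rational $(W,E)$ with

$$
\operatorname{rank}(W)\le4,\qquad\|E\|_0\le\kappa N_0,\qquad\|E\|\le\kappa K_E,\qquad f(W,E)\le\kappa f^*+\delta .
$$

**Theorem 3**

(a) *Under ETH, there is a constant $c$ such that no $\kappa$-approximation runs in time $N^{o(\log N/\log\log N)}$ on the instances with $\|\widehat W\|,K_E,1/\epsilon,1/\delta\le N^c$.*

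(b) *Unless $\mathrm P=\mathrm{NP}$, no $\kappa$-approximation runs in time polynomial in the binary length of the input. This holds even if $N_0=0$ and every track has at most 90 entries.*

*Proof* (a) Let $\mu=2\kappa D^2$. Replace each template row of level $\ell$ by $\mu^\ell$ consecutive copies, and each column of level $\ell$ by $\mu^{\Lambda-\ell}$ copies. The tracks remain contiguous, and $\mu^\Lambda\le N\le D\mu^\Lambda$. A binding entry has at least $\mu^\Lambda$ copies, and any other observed entry has at most $\mu^{\Lambda-1}$. Set

$$
N_0=D^2\mu^{\Lambda-1},\quad K_E=10NQ^3,\quad B_0=9\kappa NQ^3,\quad B=2Q+\kappa K_E+B_0,
$$

and $\epsilon=\delta=(\beta_0/B_0)^2$, with $\beta_0$ as in Proposition 6.

Suppose that (13) is solvable. Replicate the matrix of Proposition 6(a), and let $E$ absorb the errors on the non-binding entries. This pair is feasible, so $2f^*\le64\epsilon N^2Q^6$. The output of the algorithm then has $2f\le\epsilon B_0^2$.

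Conversely, suppose that the output has $2f\le\epsilon B_0^2$. Then all entries of $W$ are bounded by $B$, and $W$ is within $\beta_0$ of the data outside the support of $E$. Select one copy of every template line uniformly and independently. The expected number of selected binding entries in the support of $E$ is at most $\kappa N_0/\mu^\Lambda=1/2$. Some selection therefore contains none, and Proposition 6(b) shows that (13) is solvable.

The algorithm thus decides (13). Choose $k=\lceil\sqrt{s/\log s}\,\rceil$. Then $\log N=\Theta(\sqrt{s\log s})$ and $Q\le N^{O(1)}$, so all parameters are polynomially bounded. Since $\log^2N/\log\log N=\Theta(s)$, the stated running time would be $2^{o(s)}$.

(b) Take $k=1$. Then $\Lambda=7$, and every track lies within six sites of at most 15 rows each. Let $\mu=11\kappa c_1DQ^3/\beta$ and $B=\mu^8$, and define $\beta_0$ as in Proposition 6.

Multiply each row of level $\ell$ by $\mu^\ell$, each backbone column by $1/\beta_0$, and each other column of level $\ell$ by $\mu^{-\ell}$. Binding entries are scaled by at least $1$. Other observed entries are scaled by factors in $[\mu^{-7},\mu^{-1}]$, and no entry is scaled by more than $\mu^7/\beta_0$. Set $N_0=K_E=0$, $\epsilon=(\beta_0/\mu^8)^2$ and $\delta=\mu^{-2}$. All numbers have $O(s)$ bits.

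If (13) is solvable, Proposition 6(a) gives $2f^*\le(10DQ^3/\mu)^2$. The output then has $2f\le(\beta/c_1)^2$.

Conversely, assume this inequality and undo the scaling. The binding errors are at most $\beta/c_1$, and the backbone errors are at most $\beta_0$. The observed entries are at most $2Q+\mu^7\le B$, and the missing entries of backbone columns are at most $\beta_0/\sqrt\epsilon=B$. Proposition 6(b) applies. ∎

Part (a) concerns the regime in which Theorem 2 runs in time $\exp(O(\log^7N))$. Part (b) shows that the dependence on the precision $L$ cannot be made polynomial, even without corruptions.

## 6 Conclusion

On contiguous tracks, the rank- and cardinality-constrained model of practical matrix completion has an approximation scheme for arbitrary data. Under ETH, the complexity of this task is quasi-polynomial. The property of the pattern that the algorithm uses is the absence of large induced matchings across cuts, which survives loop closure, short occlusions and random dropout.

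Algorithm 1 settles a question of complexity and is not meant to compete with local solvers in speed. Three questions remain. The powers of $\log N$ in Theorems 2 and 3 differ. We do not know whether polynomial time is possible when $N_0=0$ and the parameters are polynomially bounded. Finally, for patterns without a natural time order, we have assumed that a bisection tree is supplied.

## A Appendix

### A.1 Proofs

*Proof of Proposition 5* Let $\xi$ solve (13), and put $y_{ab}=1+\sum_{a'\le a}c_{a'b}\xi_{a'}\in[1,Q]$. At site $(2a-1,0)$ set $p^\downarrow=x:=1+\xi_a$ and $p^\rightarrow=3-x$, and propagate these values through the wires and sites.

Site $(2a,0)$ receives $1/x$ and $1/(3-x)$, whose sum is $3/2$. At $(2a-1,b)$ with $b\ge1$, the port $p^\downarrow$ equals $1/x$ for odd $b$ and $x$ for even $b$. In both cases $\ell_b(p^\downarrow)=\xi_a$. Hence $p^\rightarrow=y_{ab}$ at this site, and the equation at $(2s,b)$ is (13). Set all unconstrained ports to $1$.

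For the converse we use the chordal metric $\chi(x,y)=|x-y|/\sqrt{(1+x^2)(1+y^2)}$. It satisfies $\chi(x,y)\le|x-y|$ and is invariant under inversion. Moreover, $|pp'-1|\le\beta$ implies $\chi(p',1/p)\le\beta$.

Let $x=p^\downarrow$ and $x'=p^\rightarrow$ at $(2a-1,0)$. The ports $p^\downarrow$ and $p^\leftarrow$ of $(2a,0)$ are within chordal distance $5\beta$ of $1/x$ and $1/x'$. Since $x+x'=3+O(\beta)$, one of $x,x'$ exceeds $1$. One of these two ports is therefore bounded. So is the other, because their sum is $3/2+O(\beta)$.

It follows that $1/x+1/x'=3/2+O(\beta)$, and hence $xx'=2+O(\beta)$. The roots of $z^2-3z+2$ are simple, so $x=1+\xi_a+O(\beta)$ for some $\xi_a\in\{0,1\}$. Chordal errors add along the vertical wires, which gives $\ell_b(p^\downarrow)=\xi_a+O(k\beta)$ at $(2a-1,b)$.

Define $y_{ab}$ from this $\xi$ as above. At $(2a-1,b)$, the relative error of $p^\rightarrow$ with respect to $y_{ab}$ grows by $O(kQ\beta)$ as $a$ increases by one. This is because all exact values lie in $[1/Q,Q]$, and adding the nonnegative number $c_{ab}\xi_a$ does not increase a relative error.

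The equation at $(2s,b)$ now gives $|1+\gamma_b-y_{sb}|=O(skQ^2\beta)$, which is less than $1$ for small $c_0$. Both $1+\gamma_b$ and $y_{sb}$ are integers, so (13) holds. ∎

*Proof of Proposition 6* (a) Take the solution from Proposition 5. An axis row of colour $c$ receives a vector $d\,e_c$, where $e_1,\dots,e_4$ is the standard basis.

For a wire between $\sigma<\sigma'$ with $p_{\sigma c}=p$, take $d=1,p,p$ on the entry, middle and exit rows of $\sigma$. Take $d=p,1,1$ on those of $\sigma'$. For a boundary port of value $p$, take $1,p,p$. In every case $d_{\rm middle}/d_{\rm entry}$ is the value of the port.

A probe receives $\sum_c\alpha_cu_c$, where the $u_c$ are the vectors of the middle rows of its site. A backbone or link column of colour $c$ receives $e_c/d$, where $d$ is the common value on its own rows or end rows. A test column receives $\sum_ce_c/d_{{\rm entry},c}$.

By the description of the binding entries in Section 5.2, all of them are matched. Coordinates are at most $2Q^2$ for rows and $Q$ for columns, so all entries are at most $8Q^3$.

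(b) Factor $X$ as in (3). Then $\|u_i\|\le2$ for all rows, and $\|v_j\|\le2B$ for backbone columns. Write $\approx$ for equality up to $\beta_0(BDQ)^{O(1)}$. All implied constants are independent of $c_1$.

*Conditioning.* Take four successive axis rows and their four backbone columns. These sixteen entries are observed, and their values form the identity matrix. The corresponding $4\times4$ factors satisfy $U_4V_4^T=\mathrm{Id}+O(\beta_0)$. Therefore $\|U_4^{-1}\|=O(B)$ and $\|V_4^{-1}\|=O(1)$.

In particular, $1/\|u_i\|=O(B)$ for every axis row. Every track contains four successive axis rows, so $\|v_j\|=O(B^2)$ for every column.

*Rows of one colour are nearly parallel.* Let $i$ and $i'$ be successive axis rows of the same colour. The backbone columns of the three axis rows between them are observed on both $i$ and $i'$, with value zero. Using the factor $V_4$ of the four axis rows starting at $i$, we get $u_{i'}=\tau u_i+O(B\beta_0)$ for some scalar $\tau$. The angle between the lines spanned by $u_i$ and $u_{i'}$ is thus $O(B^2\beta_0)$.

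These angles add over at most $D$ steps. Let $b_c$ be the vector of the first row of colour $c$. Every axis row $i$ of that colour then satisfies $u_i\approx d_ib_c$, with $|d_i|$ and $1/|d_i|$ both $O(B)$. Consequently

$$
X_{ij}\approx d_i\,(b_c^Tv_j)\qquad\text{for every column }j .
\tag{14}
$$

*The wire equations.* Suppose that a column has the binding value $1$ on two axis rows $i,i'$ of one colour. Then (14) gives $d_i/d_{i'}=1+O(\beta/c_1)$. This applies to the middle and exit rows of a site, and to the two ends of a link column.

Define $p_{\sigma c}$ as the entry of $X$ in the middle row of colour $c$ and the test column of $\sigma$. That column has the binding value $1$ on the entry row. So by (14),

$$
p_{\sigma c}=\frac{d_{\rm exit}}{d_{\rm entry}}\big(1+O(\beta/c_1)\big).
$$

The outer link column of a wire matches the entry row of $\sigma$ with the exit row of $\sigma'$. The inner one matches the exit row of $\sigma$ with the entry row of $\sigma'$. Hence $p_{\sigma c}\,p_{\sigma'c}=1+O(\beta/c_1)$.

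*The site equations.* The four backbone columns of the middle rows of $\sigma$ have the values $\alpha_c$ on a probe. Since $\|V_4^{-1}\|=O(1)$, we get $u_{\rm probe}\approx\sum_c\alpha_cu_{{\rm middle},c}$. Taking inner products with the vector of the test column gives $\sum_c\alpha_cp_{\sigma c}=\alpha_0+O(\beta/c_1)$.

For $c_1$ large enough, all site and wire equations hold to within $\beta$, and Proposition 5 applies. ∎
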